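\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\akn}{\alpha_{\mathrm{kn}}}
\newcommand{\aebh}{\alpha_{\mathrm{ebh}}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\eqd}{\stackrel{\mathrm{d}}{=}}
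\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Derandomized knockoffs: a short proof of\\ false discovery rate control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derandomized knockoffs, due to Ren and Barber, averages the e-values from
several runs of the model-X knockoff filter and passes the averages to the e-BH
procedure. Its false discovery rate (FDR) guarantee rests on an inequality that
has been proved either by optional stopping or by comparing leave-one-out
thresholds in pairs. This paper gives a self-contained proof that needs neither
argument. We introduce one auxiliary threshold, obtained by moving the ``$+1$''
of the knockoff filter from the count of negative statistics to the count of
positive ones. After the sign of its own statistic is flipped, each knockoff
e-value, divided by the number of features, becomes a coordinate of a single
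vector whose entries sum to at most one. FDR control then follows by linearity
of expectation, with no additional assumptions.
\end{abstract}

\section{Introduction}

The knockoff filter \citep{bc15,cfjl18} searches a large collection of features
for those that carry information about a response, while controlling the false
discovery rate (FDR). Its output depends on randomly drawn control variables, so
two analysts with the same data may report different features. \citet{rb24}
reduce this variability by converting each run into e-values and averaging over
runs. Their main theorem says that the resulting procedure still controls the
FDR.

The proof of that theorem is brief because it imports its hardest step, a bound
on the expected ratio of positive to negative null statistics at a
data-dependent threshold. \citet{bc15} obtain this bound from a reverse-time
supermartingale. The simplest earlier proof that we know of is the leave-one-out
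argument of \citet{bcs20}, which introduces a separate threshold for each
feature and then shows that certain pairs of these thresholds coincide.

\paragraph{Our contributions}
We show that one explicit threshold suffices. If $P_t$ and $N_t$ count the
positive and negative statistics of magnitude at least $t$, then
\[
\text{the knockoff filter monitors }\ \frac{1+N_t}{P_t},
\qquad\text{and our auxiliary threshold monitors }\ \frac{N_t}{1+P_t}.
\]
Flipping the sign of a selected statistic turns the first ratio into the second,
\emph{whichever statistic is flipped}. This gives a deterministic identity for
the knockoff e-values (Lemma~\ref{lem:identity}), which replaces the imported
bound. Sections~\ref{sec:identity} and~\ref{sec:proof} contain the entire proof,
starting from the definition of knockoffs. They use no result about knockoffs,
e-values or martingales without proving it.

\subsection{Problem setup}

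We observe $n$ independent copies of a pair $(X,Y)$, where $X=(X_1,\dots,X_p)$,
and store them as $\bX\in\RR^{n\times p}$ and $\bY\in\RR^n$. The subscript $j$
picks out one feature, and $-j$ picks out all the others. With
$[p]=\{1,\dots,p\}$, the set of nulls and the FDR of a selected set
$\calS\subseteq[p]$ are
\[
\calH_0=\{j\in[p]: Y\indep X_j\mid X_{-j}\},
\qquad
\fdr=\EE\left[\frac{|\calS\cap\calH_0|}{|\calS|\vee1}\right].
\]
For $w\in\RR^p$, we write $\sigma_jw$ for the vector obtained by changing the
sign of $w_j$ only.

\subsection{Background: model-X knockoffs}

Given a random matrix $\tX\in\RR^{n\times p}$, put $\bZ=[\bX,\tX]$, and let
$\bZ_{\swap(j)}$ be $\bZ$ with the columns $\bX_j$ and $\tX_j$ interchanged. We
call $\tX$ a knockoff copy of $\bX$ if
\begin{equation}\label{eq:knockoff}
\tX\indep\bY\mid\bX
\qquad\text{and}\qquad
\bZ_{\swap(j)}\eqd\bZ\quad\text{for all }j\in[p].
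\end{equation}
A vector of \emph{knockoff statistics} is $W=\calW(\bZ,\bY)\in\RR^p$, where
$\tX$ is a knockoff copy and the measurable map $\calW$ satisfies
\begin{equation}\label{eq:flipsign}
\calW(\bZ_{\swap(j)},\bY)=\sigma_j\calW(\bZ,\bY)\quad\text{for all }j\in[p].
\end{equation}
The entries of $W$ may be zero or have tied magnitudes.

\subsection{Background: derandomized knockoffs}

For $w\in\RR^p$ and $t\in(0,\infty]$, let
\[
P_t(w)=|\{k:w_k\ge t\}|,\qquad N_t(w)=|\{k:w_k\le-t\}|,
\]
and let $\calT(w)=\{|w_1|,\dots,|w_p|\}\setminus\{0\}$. For a fixed
\emph{stopping region} $\calA\subseteq\mathbb{Z}^2$, the knockoff threshold and
e-values are
\begin{equation}\label{eq:e}
T(w)=\min\big\{t\in\calT(w):\big(P_t(w),\,1+N_t(w)\big)\in\calA\big\},
\qquad
e_j(w)=p\cdot\frac{\ind\{w_j\ge T(w)\}}{1+N_{T(w)}(w)},
\end{equation}
where $\min\varnothing=\infty$.\footnote{\citet{rb24} write the threshold as an
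infimum over $t>0$. Following \citet{bc15}, we read this as a minimum over the
nonzero magnitudes. The stopping condition then holds at the threshold whenever
it is finite, as the arguments of \citet{rb24} require.}
Algorithm~1 of \citet{rb24} takes a parameter $\akn\in(0,1)$ and uses
\begin{equation}\label{eq:region}
\calA=\{(a,b):\ b\le\akn a\ \text{ or }\ a<1/\akn\}.
\end{equation}
The first condition is the usual knockoff rule, and the second is an early
stopping rule based on an idea of \citet{lfl22}.

The algorithm draws $M$ knockoff copies, computes their statistics
$W^{(1)},\dots,W^{(M)}$, and forms
$e_j^{\avg}=\frac1M\sum_{m=1}^Me_j(W^{(m)})$. It then applies the e-BH procedure
of \citet{wr22} at level $\aebh\in(0,1)$. That is, after sorting the averages as
$e^{\avg}_{(1)}\ge\dots\ge e^{\avg}_{(p)}$, it returns
\begin{equation}\label{eq:ebh}
\calS=\Big\{j:e_j^{\avg}\ge\frac{p}{\aebh\widehat k}\Big\},
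\qquad
\widehat k=\max\Big\{k\in[p]:e^{\avg}_{(k)}\ge\frac{p}{\aebh k}\Big\},
\end{equation}
with $\calS=\varnothing$ if no $k$ qualifies.

\subsection{Additional related work}

The closest work to ours is \citet{bcs20}. The idea of flipping one null sign at
a time, so as to reach terms that sum to at most one, is theirs, and our proof
is a simplification of their argument (see Section~\ref{sec:comparison}). Both
earlier proofs remain in use: \citet{h26} presents the martingale proof, and
\citet{z26} invokes the leave-one-out proof. \citet{s26} combines a sign flip
with a deterministic bound on a sum over negative statistics, for a different
procedure and a different error rate.

Auxiliary thresholds that agree with the true one when feature $j$ is selected
are familiar from analyses of the Benjamini--Hochberg procedure \citep{fz06}. In
their study of conformal e-values, \citet{lr24} build such a threshold by moving
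a count from one side of a ratio to the other. In these arguments the auxiliary
threshold depends on $j$. Our observation is that for knockoffs it can be chosen
to be the same for every $j$.

The other steps of our proof are standard, and we include them to keep it
self-contained. Lemma~\ref{lem:symmetry} is the one-coordinate case of a
symmetry proved by \citet{cfjl18}, and inequality~\eqref{eq:selfconsistent} is
the e-BH argument of \citet{wr22}.

\section{Knockoff e-values as flipped uniform weights}\label{sec:identity}

Moving the ``$+1$'' in~\eqref{eq:e} to the other count, we define
\begin{equation}\label{eq:q}
T^*(w)=\min\big\{t\in\calT(w):\big(1+P_t(w),\,N_t(w)\big)\in\calA\big\},
\qquad
q_j(w)=\frac{\ind\{w_j\le-T^*(w)\}}{N_{T^*(w)}(w)\vee1}.
\end{equation}
The $q_j(w)$ are uniform weights on the possibly empty set
$\{k:w_k\le-T^*(w)\}$, so
\begin{equation}\label{eq:sum}
q_j(w)\ge0\qquad\text{and}\qquad\sum_{j\in[p]}q_j(w)\le1.
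\end{equation}
One sign flip converts each e-value into the corresponding weight.

\begin{lemma}\label{lem:identity}
For every stopping region $\calA$, every $w\in\RR^p$ and every $j\in[p]$,
\[
e_j(w)=p\cdot q_j(\sigma_jw).
\]
\end{lemma}

\begin{proof}
If $w_j\le0$, both sides are zero. Suppose $w_j>0$, and let $v=\sigma_jw$. Then
$\calT(v)=\calT(w)$, and since the flip moves one entry from the positive count
to the negative count,
\[
\big(P_t(w),\,1+N_t(w)\big)=\big(1+P_t(v),\,N_t(v)\big)
\qquad\text{for all }0<t\le w_j.
\]
Hence $T(w)$ and $T^*(v)$ either both exceed $w_j$, or both equal the same
$t\le w_j$. In the first case, $e_j(w)=0=q_j(v)$. In the second,
$e_j(w)=p/(1+N_t(w))=p/N_t(v)=p\cdot q_j(v)$.
\end{proof}

\section{Controlling the FDR}

\subsection{The proof}\label{sec:proof}

We need only one fact about the distribution of the statistics.

\begin{lemma}[\citealp{cfjl18}]\label{lem:symmetry}
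If $W$ is a vector of knockoff statistics and $j\in\calH_0$, then
$\sigma_jW\eqd W$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be bounded measurable functions. We have $\bY\indep\tX\mid\bX$,
and also $\bY\indep\bX_j\mid\bX_{-j}$ because $j$ is null and the samples are
independent. Thus $\EE[g(\bY)\mid\bZ]=h(\bX_{-j})$ for some bounded measurable
$h$. The swap preserves the law of $\bZ$ and leaves $\bX_{-j}$ unchanged, so
\[
\EE\big[f(\bZ_{\swap(j)})g(\bY)\big]
=\EE\big[f(\bZ_{\swap(j)})h(\bX_{-j})\big]
=\EE\big[f(\bZ)h(\bX_{-j})\big]
=\EE\big[f(\bZ)g(\bY)\big].
\]
Therefore $(\bZ_{\swap(j)},\bY)\eqd(\bZ,\bY)$. Now apply $\calW$ to both sides
and use~\eqref{eq:flipsign}.
\end{proof}

The two lemmas give the main theorem.

\begin{theorem}[{\citealp[Theorem~3]{rb24}}]\label{thm:main}
Let $M\ge1$ and $\akn,\aebh\in(0,1)$, and let $W^{(1)},\dots,W^{(M)}$ be vectors
of knockoff statistics. Then the set $\calS$ defined
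by~\eqref{eq:e}--\eqref{eq:ebh} has $\fdr\le\aebh$.
\end{theorem}

\begin{proof}
If $\calS$ is nonempty, it contains the indices of the $\widehat k$ largest
averages, so $|\calS|\ge\widehat k$. Each $j\in\calS$ then has
$e_j^{\avg}\ge p/(\aebh|\calS|)$. Consequently, for every $j\in[p]$,
\begin{equation}\label{eq:selfconsistent}
\frac{\ind\{j\in\calS\}}{|\calS|\vee1}\le\frac{\aebh}{p}\,e_j^{\avg}.
\end{equation}
Summing over the nulls and taking expectations,
\begin{align*}
\fdr
&\le\frac{\aebh}{M}\sum_{m=1}^M\sum_{j\in\calH_0}\EE\big[q_j(\sigma_jW^{(m)})\big]
&&\text{by~\eqref{eq:selfconsistent} and Lemma~\ref{lem:identity}}\\
&=\frac{\aebh}{M}\sum_{m=1}^M\EE\Big[\sum_{j\in\calH_0}q_j(W^{(m)})\Big]
&&\text{by Lemma~\ref{lem:symmetry}}\\
&\le\aebh
&&\text{by~\eqref{eq:sum}.}\qedhere
\end{align*}
\end{proof}

\begin{remark}[Generality]
The proof never uses the form~\eqref{eq:region} of $\calA$. It therefore covers
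the threshold without early stopping, and the thresholds based on
$(c+N_t)/P_t$ for any offset $c\ge0$. It also treats the runs one at a time, so
they may be arbitrarily dependent, and each may have its own knockoff
distribution, map $\calW$ and stopping region.
\end{remark}

\begin{remark}[An exact formula]
Let $\calR=\{j:W_j\le-T^*(W)\}$. Since both lemmas are equalities,
\[
\sum_{j\in\calH_0}\EE[e_j(W)]
=p\cdot\EE\left[\frac{|\calR\cap\calH_0|}{|\calR|\vee1}\right].
\]
For example, suppose that all features are null and that the $|W_j|$ are almost
surely distinct and nonzero. The region~\eqref{eq:region} contains $(a,1)$ for
every $a$, so $\calR$ contains the most negative statistic whenever some
statistic is negative. By Lemma~\ref{lem:symmetry}, all $2^p$ sign patterns are
equally likely. The sum above is then exactly $p(1-2^{-p})$, for every $\akn$.
\end{remark}

\subsection{Comparison to earlier proofs}\label{sec:comparison}

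Both earlier routes to Theorem~\ref{thm:main} also require the symmetry of the
null statistics and inequality~\eqref{eq:selfconsistent}. They differ from ours
in how they reach the bound $\sum_{j\in\calH_0}\EE[e_j(W)]\le p$, for which we
use only Lemma~\ref{lem:identity} in addition to that symmetry.

\subsubsection{Comparison to \citet{rb24}}

The original proof cites the inequality
\begin{equation}\label{eq:bc}
\EE\left[\frac{\sum_{j\in\calH_0}\ind\{W_j\ge T(W)\}}
{1+\sum_{j\in\calH_0}\ind\{W_j\le-T(W)\}}\right]\le1
\end{equation}
from \citet{bc15} and \citet{cfjl18}. To prove it, those papers show that the
null signs are conditionally independent and uniform, order the nulls by
magnitude, and construct a reverse-time filtration. They then verify that the
ratio is a supermartingale and that the threshold is a stopping time, apply
optional stopping, and evaluate a binomial expectation. None of these steps
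occurs in our proof.

\subsubsection{Comparison to \citet{bcs20}}

Let $T_j$ be the threshold computed after $W_j$ is replaced by $|W_j|$. Applied
to the e-value of a null $j$, the leave-one-out argument reads
\begin{align*}
\frac{\EE[e_j(W)]}{p}
&=\EE\left[\frac{\ind\{W_j\ge T_j\}}{1+\sum_{k\ne j}\ind\{W_k\le-T_j\}}\right]
=\EE\left[\frac{\ind\{W_j\le-T_j\}}{1+\sum_{k\ne j}\ind\{W_k\le-T_j\}}\right]\\
&=\EE\left[\frac{\ind\{W_j\le-T_j\}}{1+\sum_{k\ne j}\ind\{W_k\le-T_k\}}\right].
\end{align*}
The second equality uses the symmetry of $W_j$ given $(|W_j|,W_{-j})$. At that
stage each denominator involves its own threshold, and the main work lies in the
third equality, which brings the terms to a common denominator. It requires
Lemma~6 of that paper: if $W_j$ and $W_k$ are both at most $-\min\{T_j,T_k\}$,
then $T_j=T_k$. That lemma is proved by comparing the counts of two differently
modified vectors. One must then deduce from it that, on the event $W_j\le-T_j$,
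the two denominators agree term by term.

In our proof, the weights~\eqref{eq:q} have a common denominator by definition.
The $p$ thresholds $T_j$, the lemma on pairs and the matching of denominators
are all unnecessary. What remains of them is the observation that one flip moves
each count by one. The proof of Lemma~\ref{lem:identity} also explains why the
leave-one-out thresholds coincide: whenever $W_j\le-T_j$, the threshold $T_j$
equals $T^*(W)$.

\section{Discussion}

We have derived the FDR guarantee for derandomized knockoffs from the identity
$e_j(w)=p\cdot q_j(\sigma_jw)$. The identity gives a direct reading of the
``$+1$'' in the knockoff e-value: it counts feature $j$ itself, which joins the
negative statistics once its sign is flipped.

Appendix~\ref{sec:extensions} shows that the identity persists for general
stopping times and for weighted e-values. Neither extension is needed for
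Theorem~\ref{thm:main}. We have not treated the other variants in the appendix
of \citet{rb24}. It would be interesting to know whether one auxiliary threshold
also simplifies the multi-environment analysis, where the null signs need not be
symmetric.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Extensions}\label{sec:extensions}

\subsection{General stopping times}

\citet[Remark~4]{rb24} allow the threshold to be any stopping time for the
masked statistics. To state this precisely, for $t>0$ write $w\sim_tw'$ if
\[
|w_k|=|w'_k|\ \text{ for all }k,\qquad
w_k=w'_k\ \text{ whenever }|w_k|<t,\qquad
P_t(w)=P_t(w').
\]
A measurable map $T:\RR^p\to(0,\infty]$ is a \emph{stopping time} if
$w\sim_tw'$ implies $\ind\{T(w)\le t\}=\ind\{T(w')\le t\}$.\footnote{The cited
remark is worded in terms of the event $\{T\ge t\}$. We use the usual event
$\{T\le t\}$, and the distinction matters. The third largest positive statistic
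(or $\infty$ if there is none) meets the literal wording. Yet for $p=7$ nulls
with distinct nonzero magnitudes, it gives
$\frac1p\sum_j\EE[e_j]=\sum_{i=0}^4\frac{3}{1+i}\binom{i+2}{2}2^{-i-3}=\frac{33}{32}>1$.}

\begin{theorem}\label{thm:stopping}
Theorem~\ref{thm:main} remains true if the threshold $T$ in~\eqref{eq:e} is
replaced by any stopping time.
\end{theorem}

\begin{proof}
For $v\in\RR^p$, let $\ell$ be the first index at which $v$ attains its minimum,
and set $T^*(v)=T(\sigma_\ell v)$. Define $q_j$ from this $T^*$ as
in~\eqref{eq:q}, so that~\eqref{eq:sum} holds. It suffices to check
Lemma~\ref{lem:identity}, and again we may assume $w_j>0$.

Put $v=\sigma_jw$, so that $v_\ell\le v_j=-w_j$. Each of $w=\sigma_jv$ and
$\sigma_\ell v$ is obtained from $v$ by flipping one entry that is at most
$-w_j$. Hence $w\sim_t\sigma_\ell v$ for all $0<t\le w_j$, and for these $t$ we
have $T(w)\le t$ if and only if $T^*(v)\le t$. So $T(w)$ and $T^*(v)$ either
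both exceed $w_j$, or both equal the same $t\le w_j$. The proof of
Lemma~\ref{lem:identity} now concludes as before.
\end{proof}

\subsection{Weighted e-values}

To incorporate side information in the form of fixed weights
$u_1,\dots,u_p\ge0$, \citet{rb24} use
\[
e_j^u(w)=p\cdot\frac{u_j\ind\{w_j\ge T(w)\}}{u_j+\sum_ku_k\ind\{w_k\le-T(w)\}},
\]
where we set $0/0=0$.

\begin{theorem}\label{thm:weighted}
Theorems~\ref{thm:main} and~\ref{thm:stopping} remain true with $e_j^u$ in place
of $e_j$.
\end{theorem}

\begin{proof}
The weights
\[
q_j^u(v)=\frac{u_j\ind\{v_j\le-T^*(v)\}}{\sum_ku_k\ind\{v_k\le-T^*(v)\}}
\]
satisfy~\eqref{eq:sum}. Let $v=\sigma_jw$. As before, $e_j^u(w)$ and $q_j^u(v)$
both vanish unless $T(w)=T^*(v)=t\le w_j$. In that case $\{k:v_k\le-t\}$ is the
disjoint union of $\{j\}$ and $\{k:w_k\le-t\}$, so the two denominators are
equal. Thus $e_j^u(w)=p\cdot q_j^u(\sigma_jw)$, and the proof of
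Theorem~\ref{thm:main} applies unchanged.
\end{proof}

Together with Lemma~\ref{lem:symmetry}, the last identity gives
$\sum_{j\in\calH_0}\EE[e_j^u(W)]\le p$. Taking $u_k=\ind\{k\in\calH_0\}$
recovers the inequality~\eqref{eq:bc} on which the original proof relies.

\end{document}
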